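# On Geometric Semidefinite Representations of Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A *geometric semidefinite program*, introduced by Zhang as an example of a conically ordered convex program, is a geometric program whose positive coefficients are replaced by positive semidefinite matrices. We ask which sets such programs describe exactly when auxiliary variables are allowed. We give a complete answer for planar sets that are semialgebraic in the original variables, and closed and convex in the logarithmic variables. The answer is arithmetic: a representation exists if and only if, in the logarithmic variables, the tangent has a rational direction wherever a one-sided curvature of the boundary vanishes. If this condition holds, $2\times2$ blocks suffice. If it fails, no semialgebraic ordering cone gives a representation, even with real exponents. Ordinary geometric programs describe strictly fewer planar sets. In any dimension, we show that harmonically convex constraint functions which are analytic and algebraic in the original variables can be rewritten exactly, over a polytope, with $2\times2$ blocks. An analogous result holds for algebraic mappings whose second derivatives lie in the interior of the ordering cone. We do not bound the size of the representations.

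**Keywords:** geometric programming, conic ordering, harmonic convexity, lifted representations.

# 1 The problem formulation

Take a closed convex cone $\mathcal K\subseteq\mathbb R^l$ that is solid and pointed, vectors $h_1,\dots,h_k\in\mathcal K$, and $h_0\in\mathbb R^l$. A *conically ordered convex program* (COCP) in the sense of Zhang [16] has, besides linear constraints, a constraint

$$\sum_{j=1}^k f_j(x)h_j\preceq_{\mathcal K}h_0, \tag{1}$$

where the $f_j$ are convex. If $f_j(x)=e^{a_j^Tx}$, then $f_j$ is a monomial in the variables $t=e^x$, where exponentials of vectors are taken componentwise. In this case an orthant $\mathcal K$ gives a geometric program, and a semidefinite cone gives what Zhang calls a *geometric semidefinite program*.

The latter example motivates his algorithm for *harmonically convex* functions. These are the functions satisfying $0\preceq\nabla^2f(x)\preceq\lambda\nabla^2f(y)$ for some constant $\lambda$ and all $x,y$ in their domain. We ask how special the example really is. Which convex sets can it describe?

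**Definition 1.1** *A set $C\subseteq\mathbb R^n$ is $\mathcal K$-representable if $C=\pi(L\cap\Sigma)$, where $\pi(x,w)=x$, $L$ is an affine subspace of $\mathbb R^n\times\mathbb R^k$, and*

$$\Sigma=\Big\{(x,w)\ \Big|\ \sum_{j=1}^k e^{w_j}h_j\preceq_{\mathcal K}h_0\Big\},\qquad h_1,\dots,h_k\in\mathcal K. \tag{2}$$

*It is 1-representable if $\mathcal K$ can be taken to be an orthant. It is 2-representable if $\mathcal K$ can be taken to be a product of copies of $\mathbb R_+$ and of the cone $\mathcal S^2_+$ of $2\times2$ positive semidefinite matrices. A function on a set is representable if its epigraph over that set is.*

The subspace $L$ is arbitrary, so real exponents are allowed. Polyhedra are 1-representable. Both the 1-representable and the 2-representable sets are closed under finite intersections, products, and affine images and preimages. For functions, this allows sums, finite maxima, nonnegative multiples, and partial minimization when the minimum is attained.

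**Lemma 1.2** *If $C\ne\emptyset$ is $\mathcal K$-representable, then its closure has a representation with the same cone in which $\pi$ is proper on $L\cap\Sigma$.*

**Proof.** Delete the terms with $h_j=0$. Since $\mathcal K$ is pointed, each $w_j$ is then bounded above on $\Sigma$.

Suppose that $L\cap\Sigma$ has a recession direction $(0,d)\neq0$. Then $d\le0$. Put $J=\{j\mid d_j<0\}$ and relax (2) by deleting the terms with $j\in J$. Let $z\in L$ satisfy the relaxed constraint, and let $z^0\in L\cap\Sigma$. For $0<\theta<1$, the slack of the relaxed constraint at $(1-\theta)z+\theta z^0$ is at least $\theta\sum_{j\in J}e^{w^0_j}h_j$. Adding a large multiple of $(0,d)$ therefore gives a point of $L\cap\Sigma$. Thus the relaxation represents a set between $C$ and its closure.

Project out the deleted coordinates and repeat. When no such direction remains, $\pi$ is proper on the closed convex set $L\cap\Sigma$, and its image is closed. **Q.E.D.**

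In particular, a compact representable set has a representation with two-sided bounds on all monomials, as in the format of [16].

Recall that a *Nash function* is a real analytic function with a semialgebraic graph; see [4]. We call $f(x)$ *algebraic* if it is locally a Nash function of $t=e^x$, and we call $g$ *log-algebraic* if $e^g$ is algebraic. A set $S$ is *log-semialgebraic* if $e^S$ is semialgebraic. A linear subspace is *rational* if it is spanned by integer vectors.

Now let $C\subseteq\mathbb R^2$ be closed, convex and log-semialgebraic. If its interior is empty then it is a polyhedron, so assume otherwise. Two arcs of $\partial C$ leave each boundary point, and we call their germs *branches*. By Puiseux's theorem, a branch has a parametrization

$$\gamma(\tau)=\gamma(0)+\tau^pv+O(\tau^{p+1}),\qquad v\ne0,\quad\tau\ge0, \tag{3}$$

in which $e^{\gamma(\tau)}$ is Nash at $\tau=0$. The distance from $\gamma(\tau)$ to the line $\gamma(0)+\mathbb Rv$ vanishes to some order $q>p$, possibly infinite. We call $q/p$ the *contact order* of the branch. The branch is *flat* if $q/p>2$, that is, if its curvature at $\gamma(0)$ is zero.

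**Condition 1.1** *For every flat branch of $\partial C$, the line $\mathbb Rv$ is rational.*

**Theorem 1.3** *Let $C\subseteq\mathbb R^2$ be a closed, convex, log-semialgebraic set with nonempty interior. The following statements are equivalent.*

*(a) $C$ satisfies Condition 1.1.*

*(b) $C$ is 2-representable.*

*(c) $C$ is $\mathcal K$-representable for some semialgebraic cone $\mathcal K$.*

The set $C$ may be unbounded, and its boundary may be singular. As an example, take $s>0$ and consider the cubic inequality

$$(18t_1-9t_1^2+2t_1^3)+s\,(18t_2-9t_2^2+2t_2^3)\le11(1+s),\qquad t_1,t_2>0. \tag{4}$$

The function $a(x)=18e^x-9e^{2x}+2e^{3x}$ satisfies $a'>0$ and $a''=18e^x(e^x-1)^2$. Hence (4) defines a convex set in the variables $x=\log t$, and the curvature of its boundary vanishes only at the origin. The tangent direction there is $(s,-1)$. Thus (4) has an exact formulation with $2\times2$ blocks when $s$ is rational, and no exact geometric semidefinite formulation when $s$ is irrational.

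The closest earlier results concern linear matrix inequalities. Helton and Nie [10] constructed semidefinite lifts under curvature hypotheses. Scheiderer proved that $2\times2$ blocks suffice for every closed convex semialgebraic set in the plane [13], and for compact convex semialgebraic sets with Nash-smooth, positively curved boundary in any dimension [14].

These theorems do not apply here. In general $C$ is not semialgebraic and $e^C$ is not convex. Moreover, (2) does not allow indefinite coefficients. Example (4) shows that the literal analogue of Scheiderer's planar theorem is false, and Theorem 1.3 identifies all the exceptions.

For geometric programs, rules for exact reformulation are collected in [5] and extended to log-log convex modelling in [1]. Approximation of log-log convex functions is studied in [6]. Matrix-weighted sums of exponentials also occur in the conic geometric programs of Chandrasekaran and Shah [7]. We know of no earlier characterization of the sets described by geometric semidefinite programs.

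Section 2 treats harmonically convex constraints in any dimension. Section 3 proves (a)$\Rightarrow$(b), and Section 4 proves (c)$\Rightarrow$(a). The implication (b)$\Rightarrow$(c) is immediate.

# 2 Harmonically convex constraints

One matrix inequality will be used repeatedly. Let

$$H(u,w,y)=\begin{bmatrix}2-e^{-w}&0\\0&2-e^{-y}\end{bmatrix}-\frac{e^u}2\begin{bmatrix}1&-1\\-1&1\end{bmatrix}-\frac{e^{-u}}2\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$

The set $\{H\succeq0\}$ is 2-representable. Write

$$c=\cosh u-1,\qquad A=1-e^{-w},\qquad B=1-e^{-y}.$$

The diagonal entries of $H$ are $A-c$ and $B-c$, and $\det H=AB-c(2+A+B)$. Therefore

$$H(u,w,y)\succeq0\iff A\ge0,\quad B\ge0,\quad c\le\frac{AB}{2+A+B}. \tag{5}$$

In particular, near a point $(0,w_0)$ with $w_0>0$, the least feasible $y$ is

$$Q(u,w)=-\log\Big(1-\frac{c(2+A)}{A-c}\Big). \tag{6}$$

This function is analytic and 2-representable near $(0,w_0)$, and $\nabla Q(0,w_0)=0$.

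We first work locally. Let $\mathcal P$ be the set of analytic germs at $0\in\mathbb R^n$ that are 2-representable on a small cube centered at $0$. It is a convex cone containing the affine functions.

Given $\chi\in\mathcal P$, we call a germ $u$ *controlled* by $\chi$ if $\alpha\chi+u$ and $\alpha\chi-u$ belong to $\mathcal P$ for some $\alpha>0$. The controlled germs form a vector space. The next lemma is a representable version of Hartman's composition rule for differences of convex functions [9].

**Lemma 2.1** *Suppose that the components of $u=(u_1,\dots,u_m)$ are controlled by $\chi$. Let $\Phi$ be analytic and 2-representable on a cube centered at $u(0)$. Then*

$$\Phi(u)-\nabla\Phi(u(0))^Tu+\epsilon\chi\in\mathcal P\qquad\text{for every }\epsilon>0.$$

*In particular, $\Phi(u)+\alpha\chi\in\mathcal P$ for all sufficiently large $\alpha$.*

**Proof.** Subtracting a linear function, we may assume that $\nabla\Phi(u(0))=0$. Choose $\alpha$ with $\alpha\chi\pm u_i\in\mathcal P$ for all $i$, and put $\kappa=\epsilon/\alpha$. The function

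$$\Phi(v)+\kappa\max_{i,\pm}\{\pm v_i+(\alpha\chi\mp u_i)(x)\}=\Phi(v)+\kappa\|v-u(x)\|_\infty+\epsilon\chi(x)$$

is 2-representable in $(x,v)$. For $x$ near $0$ we have $\|\nabla\Phi(u(x))\|_1\le\kappa$. Its minimum over $v$ is therefore attained at $v=u(x)$, and equals $\Phi(u(x))+\epsilon\chi(x)$. The last assertion follows because linear combinations of the $u_i$ are controlled. **Q.E.D.**

Lemma 2.1 controls a composite function from one side only. For the other side we use the classical fact that a polynomial positive on $[0,1]^N$ is a nonnegative combination of products of the $T_j$ and the $1-T_j$; see [8]. Mossel and Peres [12] use positivity in the same way to simulate one coin by another. A $2\times2$ block will allow us to replace positivity on the cube by positivity at one point.

**Lemma 2.2** *Let $T_1,\dots,T_N$ be germs with values in $(0,1)$, such that all $\log T_j$ and $\log(1-T_j)$ are controlled by $\chi$. If $h$ is a polynomial with $h(T(0))>0$, then $\log h(T)$ is controlled by $\chi$.*

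**Proof.** Let $u$ list the germs $\log T_j$ and $\log(1-T_j)$. For large $M$, the polynomial $M-h$ is positive on the cube. Hence $M-h(T)=E(u)$, where $E$ is a positive combination of exponentials of linear forms. The function $-\log(M-E(v))$ is represented by $E(v)+e^{-y}\le M$. Lemma 2.1 gives

$$-\log h(T)+\alpha\chi\in\mathcal P$$

for large $\alpha$.

If $h$ is itself positive on the cube, then $h(T)=E_1(u)$ for another such sum $E_1$. Applying Lemma 2.1 to $\log E_1$ finishes this case.

In general, scale $h$ so that $h(T(0))=1$. For large $M$, the polynomials

$$P_1=M-1+2h,\qquad P_2=M-1+3h-2h^2,\qquad P_3=M+1-2h$$

are positive on the cube. Thus the germs $\log P_i(T)$ are controlled. Let $\Phi(v_1,v_2,v_3)$ be the least $y$ such that

$$\begin{bmatrix}2M+2&M\\M&2M\end{bmatrix}-\begin{bmatrix}e^{v_1}+e^{-y}&0\\0&e^{v_2}\end{bmatrix}-e^{v_3}\begin{bmatrix}1&1\\1&1\end{bmatrix}\succeq0.$$

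At $v_i=\log P_i$ this matrix equals

$$\begin{bmatrix}2-e^{-y}&2h-1\\2h-1&2h^2-h\end{bmatrix}.$$

For $h$ near $1$, its last entry is positive and its Schur complement is $1/h-e^{-y}$. Thus $\Phi$ is analytic near the point in question, and its value at $v_i=\log P_i$ is $\log h$. Lemma 2.1 gives $\log h(T)+\alpha\chi\in\mathcal P$ for large $\alpha$. **Q.E.D.**

**Theorem 2.3** *If $g$ is log-algebraic near $0$ and $\nabla^2g(0)\succ0$, then $g\in\mathcal P$.*

**Proof.** *Step 1: algebraic equations.* By the Artin–Mazur theorem [4, Chapter 8], a Nash germ is a component of the solution of a square polynomial system whose Jacobian in the unknowns is nonsingular. This description is also used in [14].

We may make affine changes of the unknowns, and append unknowns given by explicit polynomial formulas. We thus obtain germs $T_1(x),\dots,T_N(x)$ with values in $(0,1)$, and polynomials $R_1,\dots,R_N$, such that

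$$R(e^x,T(x))=0,\qquad\det\nabla_TR(\mathbf 1,T(0))\ne0. \tag{7}$$

We can arrange that the list $T$ contains positive multiples of $e^g,e^{x_1},\dots,e^{x_n}$, and contains $1-T_j$ together with each $T_j$.

Let $\mathcal R$ be the ring of germs that are quotients of polynomials in $T$, with denominator nonzero at $x=0$.

*Step 2: a control function.* Write $R_i=R_i^+-R_i^-$, where $R_i^\pm$ are nonzero polynomials with nonnegative coefficients. Put

$$\phi_i^\pm(x,v)=\log R_i^\pm(e^x,e^v),\qquad r_i=\phi_i^+-\phi_i^-,\qquad\phi=\sum_i(\phi_i^++\phi_i^-).$$

The function $\phi+\|r\|_1=2\sum_i\max\{\phi_i^+,\phi_i^-\}$ is 1-representable.

Let $u=\log T$. By (7), $r(x,u(x))=0$, and there is $\kappa>0$ with

$$\|\nabla_vr(x,u(x))d\|_1\ge\kappa\|d\|_2$$

for all $d$ and all $x$ near $0$. Suppose that $\|b-\nabla_v\phi(0,u(0))\|_2<\kappa$. For $x$ near $0$, the convex function $v\mapsto\phi+\|r\|_1-b^Tv$ then has nonnegative directional derivatives at $v=u(x)$. Minimizing over $v$ gives

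$$\phi(x,u(x))-b^Tu(x)\in\mathcal P. \tag{8}$$

Choose such a vector $b$ with rational entries. Let $\chi$ be the germ (8) multiplied by a common denominator of these entries. Then $e^\chi\in\mathcal R$. Since (8) also holds for all nearby $b$, every $u_j$ is controlled by $\chi$. By Lemma 2.2,

$$\log h\ \text{ is controlled by }\chi\text{ whenever }h\in\mathcal R\text{ and }h(0)>0. \tag{9}$$

*Step 3: reduction to squares.* Choose a positive integer $D$ with $D\nabla^2g(0)\succ\nabla^2\chi(0)+I$. Write the $i$-th partial derivative of $Dg-\chi$ at $0$ as $m_i+\beta_i$, where $m_i\in\mathbb Z$ and $0\le\beta_i<1$. Set

$$\psi(x)=Dg(0)-\chi(0)+\sum_{i=1}^n\big(m_ix_i+\log(1-\beta_i+\beta_ie^{x_i})\big),\qquad G=Dg-\chi-\psi.$$

Then $\psi\in\mathcal P$ and $\nabla^2\psi(0)\preceq I/4$. Consequently,

$$e^G\in\mathcal R,\qquad G(0)=0,\qquad\nabla G(0)=0,\qquad\nabla^2G(0)\succ0.$$

Put $\xi=e^x-\mathbf 1$. Expanding (7) gives $U_1\xi+U_2(T-T(0))=0$, where $U_1,U_2$ have entries in $\mathcal R$ and $U_2(0)$ is invertible. Hence the $\xi_i$ generate the ideal of elements of $\mathcal R$ that vanish at $0$.

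Using this twice, we obtain $e^G-1=\xi^TU\xi$, where $U$ is a symmetric matrix over $\mathcal R$ and $U(0)=\frac12\nabla^2G(0)\succ0$. Completing squares yields

$$e^G=1+\sum_{i=1}^n\mu_ia_i^2,\qquad\mu_i,a_i\in\mathcal R,\quad\mu_i(0)>0,\quad a_i(0)=0.$$

With $\omega_i=\mu_i/(1+\sum_{j<i}\mu_ja_j^2)$, this becomes

$$G=\sum_{i=1}^n\log(1+\omega_ia_i^2). \tag{10}$$

*Step 4: one square.* Let $y=\log(1+\omega a^2)$ be one of the terms in (10). For a small constant $\eta>0$, define

$$\tilde u=\log(1+\eta a),\qquad B=1-e^{-y},\qquad\theta=\frac{\eta^2(1+\omega a^2)}{2\omega(1+\eta a)},\qquad A=\frac{\theta(2+B)}{1-\theta}.$$

Then $A\in\mathcal R$ and $0<A(0)<1$. Moreover, $c=\cosh\tilde u-1$ equals $\theta B$, so that $AB=c(2+A+B)$. Putting $w=-\log(1-A)$, we obtain $y=Q(\tilde u,w)$ from (6).

Both $\tilde u$ and $w$ are controlled, by (9). Since $\tilde u(0)=0$ and $w(0)>0$, the gradient of $Q$ vanishes at $(\tilde u(0),w(0))$. Lemma 2.1 gives $y+\chi/n\in\mathcal P$.

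Summing over (10), we get $G+\chi\in\mathcal P$. Hence $Dg=(G+\chi)+\psi\in\mathcal P$. **Q.E.D.**

The local representations can be combined by taking a maximum.

**Theorem 2.4** *Let $g$ be log-algebraic and harmonically convex on an open convex set containing a polytope $\Omega$. Then $g$ is 2-representable on $\Omega$.*

**Proof.** The kernel $\mathcal N$ of $\nabla^2g(x)$ does not depend on $x$. Hence $\nabla g(x)^Td$ is constant in $x$ for each $d\in\mathcal N$. We may assume that $g$ is not affine.

Fix $x^0\in\Omega$ and a coordinate subspace $V$ complementary to $\mathcal N$. Near $x^0$ we have

$$g(x^0+v+d)=\tilde g(v)+\nabla g(x^0)^Td,\qquad v\in V,\quad d\in\mathcal N,$$

where $\tilde g$ is log-algebraic and has a positive definite Hessian. By Theorem 2.3, $\tilde g$ is 2-representable on a small cube $\Delta$ centered at $0$. Choose a cube $\Pi\subset\nabla\tilde g(\operatorname{int}\Delta)$ centered at $\nabla\tilde g(0)$. The function

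$$\hat g(v)=\min_{v'\in\Delta}\ \max_{s\in\Pi}\ \{\tilde g(v')+s^T(v-v')\}$$

is 2-representable on all of $V$. By the minimax theorem, it is the maximum of those tangent affine functions of $\tilde g$ whose gradients lie in $\Pi$.

It follows that $\hat g(v)+\nabla g(x^0)^Td$ is a maximum of tangent affine functions of $g$. It is therefore at most $g$ on $\Omega$, and it equals $g$ near $x^0$. By compactness, $g$ is the maximum on $\Omega$ of finitely many such functions. **Q.E.D.**

For algebraic data, the exponential examples of [16] thus cover the whole class that they were used to motivate.

**Corollary 2.5** *Suppose that $f_1,\dots,f_k$ are algebraic and harmonically convex on an open convex set containing a polytope $\Omega$. Then the set of $x\in\Omega$ satisfying (1) is representable over the product of $\mathcal K$ with finitely many copies of $\mathbb R_+$ and $\mathcal S^2_+$.*

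**Proof.** Let $f$ be one of the functions, and let $\mathcal N$ be the kernel of its Hessian. For $d\in\mathcal N$, the number $b=\nabla f(x)^Td$ is constant. We claim that $b=0$.

Take a nonzero polynomial $P$ with $P(e^x,f(x))=0$ on an open set. Choose $x$ in this set at which the leading coefficient of $P$ in its last variable is nonzero. If $b\ne0$, then the identity $P(e^{x+\theta d},f(x)+b\theta)=0$ contradicts the linear independence of the functions $\theta^ie^{c\theta}$. This proves the claim.

Thus $\nabla f\perp\mathcal N$. For large $M$, the Hessian

$$\nabla^2\log(f+M)=\frac1{f+M}\Big(\nabla^2f-\frac{\nabla f\,\nabla f^T}{f+M}\Big)$$

is positive semidefinite with kernel $\mathcal N$ on a compact convex neighborhood of $\Omega$. Theorem 2.4 therefore applies to $\log(f+M)$. Finally, (1) is equivalent to the existence of $w$ with

$$w_j\ge\log(f_j(x)+M),\qquad\sum_je^{w_j}h_j\preceq_{\mathcal K}h_0+M\sum_jh_j.$$

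**Q.E.D.**

The mapping in (1) is a combination of scalar convex functions with coefficients in $\mathcal K$. This structure can be dropped when the convexity is strict in the following sense.

**Theorem 2.6** *Let $\Psi$ be a mapping into $\mathbb R^l$ whose components are algebraic near a polytope $\Omega$. Suppose that $\nabla^2\Psi(x)[d,d]\in\operatorname{int}\mathcal K$ for all $x\in\Omega$ and $d\ne0$. Then $\{x\in\Omega\mid\Psi(x)\preceq_{\mathcal K}0\}$ is representable over the product of $\mathcal K$ with finitely many copies of $\mathbb R_+$ and $\mathcal S^2_+$.*

**Proof.** Choose coordinates in $\mathbb R^l$ in which the unit vectors $e_j$ belong to $\mathcal K$. By compactness, there is a polyhedral cone $\mathcal K'\subseteq\mathcal K$ whose interior contains all the vectors $\nabla^2\Psi(x)[d,d]$ with $x\in\Omega$ and $\|d\|=1$. Write $\mathcal K'=\{y\mid\ell_i^Ty\ge0\text{ for all }i\}$, with $\ell_i\ne0$.

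Let $\Omega'$ be a box whose interior contains $\Psi(\Omega)$, and put

$$\varphi_i(x,y)=\ell_i^T(\Psi(x)-y)+\eta\|\Psi(x)-y\|^2.$$

Its second derivative in a direction $(d,d')$ is

$$\big(\ell_i+2\eta(\Psi(x)-y)\big)^T\nabla^2\Psi(x)[d,d]+2\eta\|\nabla\Psi(x)d-d'\|^2.$$

For small $\eta>0$, each $\varphi_i$ therefore has a positive definite Hessian on $\Omega\times\Omega'$.

Substitute $y_j=(e^{\epsilon w_j}-1)/\epsilon$, with $w\in\Omega'$. As $\epsilon\to0$, this mapping tends to the identity together with its first two derivatives. For small $\epsilon>0$ its image contains $\Psi(\Omega)$, and the Hessians remain positive definite. The resulting functions are algebraic in the variables $(x,\epsilon w)$. By Corollary 2.5, the constraints $\varphi_i\le0$ are 2-representable.

Add the constraint $\sum_je^{\epsilon w_j}e_j\preceq_{\mathcal K}\sum_je_j$, which says that $y\preceq_{\mathcal K}0$. The whole system implies $\Psi(x)\preceq_{\mathcal K'}y\preceq_{\mathcal K}0$. Conversely, if $\Psi(x)\preceq_{\mathcal K}0$, then it is satisfied with $y=\Psi(x)$. **Q.E.D.**

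# 3 Convex sets in the plane

Theorem 2.3 leaves out flat points, singular points and the unbounded parts of the boundary. In the plane, a single induction handles all three.

For $p\ge1$, let $\mathcal L_p$ be the set of germs $X(\tau)=a\tau^p+O(\tau^{p+1})$ such that $a>0$ and $e^X$ is Nash at $\tau=0$. Such germs are increasing on a small interval $[0,\delta]$. Write $X\to Y$ if the set

$$\{(X(\tau),y)\mid0\le\tau\le\delta,\ y\ge Y(\tau)\}$$

is 2-representable for all sufficiently small $\delta>0$. This relation is transitive, because the germs are increasing.

The identity $\tau^{p+1}=(\tau^p)^2/\tau^{p-1}$ underlies second-order cone representations of rational powers; see [3] and [13]. Inequality (5) only approximates the corresponding cone. We absorb the discrepancy into the choice of the denominator.

**Lemma 3.1** *If $X\in\mathcal L_p$, $Y\in\mathcal L_q$ and $p<q$, then $X\to Y$.*

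**Proof.** Each $\mathcal L_i$ contains $\log(1+\tau^i)$. By transitivity, it suffices to treat $q=p+1$. We use induction on $p$.

If $p=1$, then $Y\circ X^{-1}$ is log-algebraic and has a positive second derivative at $0$. Theorem 2.3 applies.

Let $p\ge2$. The Nash germs $c=\cosh X-1$ and $B=1-e^{-Y}$ have orders $2p$ and $p+1<2p$. Hence

$$A=\frac{c(2+B)}{B-c}$$

is a Nash germ of order $p-1$ with a positive leading coefficient. Put $W=-\log(1-A)\in\mathcal L_{p-1}$. By induction, $W\to X$. Thus the following system in $(x,w,y)$ is 2-representable:

$$\begin{aligned}
&0\le x\le X(\delta),\qquad H(x,w,y)\succeq0,\\
&w=W(\tau')\ \text{ and }\ x\ge X(\tau')\quad\text{for some }\tau'\in[0,\delta].
\end{aligned} \tag{11}$$

Fix $x=X(\tau)$ with $\tau>0$. The second line of (11) says that $0\le w\le W(\tau)$. By the definition of $A$, the last inequality in (5) is an equality at $(X(\tau),W(\tau),Y(\tau))$. Its right-hand side is nondecreasing in $w$, and strictly increasing in $y$ when $w>0$. Therefore (11) has a solution $w$ if and only if $y\ge Y(\tau)$.

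For $x=0$, the system reduces to $w=0$ and $y\ge0$. Hence $X\to Y$. **Q.E.D.**

**Proof of Theorem 1.3, (a)$\Rightarrow$(b).** For each branch of $\partial C$, and each end of $\partial C$ at infinity, we construct a 2-representable set that contains $C$ and has that branch or end in its boundary.

We may use translations and invertible linear maps with rational entries. They preserve log-semialgebraicity, the form of the parametrizations, the contact orders and Condition 1.1. A straight branch or end is handled by a half-plane, so we consider the others.

*Branches.* Move $\gamma(0)$ to the origin. Choose a rational basis whose second vector points into $\operatorname{int}C$, and in which $v$ has a positive first coordinate. The branch is then the graph of a convex function $g$ on an interval $[0,\bar x]$, with $C$ above it. Its first coordinate $X(\tau)$ belongs to $\mathcal L_p$, and

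$$g(X(\tau))=sX(\tau)+a\tau^q+O(\tau^{q+1}),\qquad a>0,\quad q>p.$$

If $s$ is rational, put $g_0(x)=sx$.

If $s$ is irrational, then $q\le2p$ by Condition 1.1. Choose a small rational $\epsilon>0$, write $s=\epsilon(m+\beta)$ with $m\in\mathbb Z$ and $0\le\beta<1$, and put

$$g_0(x)=\epsilon\big(mx+\log(1-\beta+\beta e^x)\big).$$

Then $0\le g_0(x)-sx\le\epsilon x^2/8$.

In both cases $g_0$ is log-algebraic and 1-representable, and $(g-g_0)\circ X\in\mathcal L_q$ provided that $\epsilon$ is small enough. By Lemma 3.1, $g-g_0$ is 2-representable on $[0,\bar x]$ after decreasing $\bar x$. So is $g$.

Add the rays $\mathbb R_+(-1,-s)$ and $\mathbb R_+(1,g'(\bar x))$ to this epigraph. The result is 2-representable. It is the intersection of the tangent half-planes of $C$ along the arc, so it has the required properties.

*Ends.* By Puiseux's theorem, an end has a parametrization

$$\gamma(\tau)=m\log\tau+\gamma_0(\tau),\qquad\tau\downarrow0,$$

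where $m\in\mathbb Z^2\setminus\{0\}$, $\gamma_0$ is analytic at $0$, and $e^{\gamma_0}$ is Nash. A rational change of coordinates makes $m=(1,0)$. We may then take $e^{x/2}$ as the parameter. After a translation and possibly a reflection, the end becomes

$$\gamma(\tau)=(2\log\tau,\,Y(\tau)),$$

where $e^Y$ is an even Nash germ, $Y(0)=0$, and $C$ lies above the curve.

Convexity implies $Y\in\mathcal L_q$ for some $q\ge2$. By Lemma 3.1, $Y$ is an increasing 2-representable function of $\log(1+\tau)=\log(1+e^{x/2})$. The latter is a 1-representable function of $x$. Hence $Y(e^{x/2})$ is 2-representable on some interval $(-\infty,\bar x]$. Extend it by its tangent at $\bar x$, as before.

*Conclusion.* Outside its finitely many ends, $\partial C$ is compact. Finitely many of the above arcs therefore cover $\partial C$. The intersection $C'$ of the corresponding sets is 2-representable, contains $C$, and satisfies $\partial C\subseteq\partial C'$.

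If $C'\ne C$, a segment from an interior point of $C$ to a point of $C'\setminus C$ would cross $\partial C$ inside $\operatorname{int}C'$. Hence $C'=C$. **Q.E.D.**

# 4 Arithmetic obstructions

Throughout this section, $\mathcal K$ is semialgebraic and $C=\pi(L\cap\Sigma)$ is closed. The set $\Sigma$ is then convex and log-semialgebraic. By Lemma 1.2 we may assume that $\pi$ is proper on $L\cap\Sigma$.

Let $\gamma(\tau)$, $\tau\ge0$, be an analytic arc in $C$. The set

$$\{(\tau,z)\mid\tau>0,\ z\in L\cap\Sigma,\ \pi z=\gamma(\tau)\}$$

is semianalytic, and by properness it has an accumulation point with $\tau=0$. The curve selection lemma [11] states that a point in the closure of a semianalytic set is the endpoint of an analytic arc in that set. Thus, after an analytic substitution for the parameter, $\gamma$ has an analytic *lift*

$$z(\tau)=z(0)+\sum_{i\ge1}\tau^id_i\in L\cap\Sigma,\qquad\pi z(\tau)=\gamma(\tau). \tag{12}$$

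The substitution changes neither the tangent direction nor the contact order. Let $L_0$ be the span of the $d_i$, and let $L_{\mathbb Q}$ be the smallest rational subspace containing $L_0$.

One might expect an irrational tangent to be obtainable from an irrational exponent. The following theorem of Ax [2, Theorem 3] rules this out. Let $z_1,\dots,z_N$ be analytic functions on a connected analytic manifold, and suppose that their $\mathbb Q$-span modulo constants has dimension $r_0$. Then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(z_1,\dots,z_N,e^{z_1},\dots,e^{z_N})\ge r_0+\operatorname{rank}\nabla z, \tag{13}$$

where the rank is the generic rank.

**Lemma 4.1** *Suppose that the arc (12) lies in a log-semialgebraic set $S$. The following holds for a dense set of small $\tau>0$. For every subspace $L_1$ with $L_1+\mathbb Rz'(\tau)=L_0$, there is an analytic mapping $\lambda$ from a neighborhood of $0$ in $L_{\mathbb Q}$ to $L_1$ such that*

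$$\lambda(0)=0,\qquad z(\tau)+d+\lambda(d)\in S.$$

**Proof.** Replace $S$ by $S\cap(z(0)+L_{\mathbb Q})$. This set is log-semialgebraic because $L_{\mathbb Q}$ is rational.

The mapping $t\mapsto\log t\pmod{L_0}$ has a differential that is rational in $t$. Hence $e^S$ can be partitioned into finitely many Nash manifolds, on each of which this mapping has constant rank. The pieces are locally closed. Every interval of parameters therefore contains a subinterval on which $e^{z(\tau)}$ stays in one piece $e^Z$. Let $m=\dim Z$, and let $r$ be the rank on this piece.

Let $\Lambda$ be the component of $Z\cap(z(0)+L_0)$ containing the subarc. It is an analytic manifold of dimension $m-r$. By analyticity, the affine hull of the subarc is $z(0)+L_0$. The coordinate functions on $\Lambda$ therefore have $r_0=\dim L_{\mathbb Q}$.

These coordinates generate a field of transcendence degree at most $\dim L_0$. Their exponentials generate a field of transcendence degree at most $m$, since they take values in the $m$-dimensional semialgebraic set $e^Z$. By (13),

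$$\dim L_0+m\ge\dim L_{\mathbb Q}+m-r.$$

Thus $r\ge\dim(L_{\mathbb Q}/L_0)$, which means that $T_{z(\tau)}Z+L_0=L_{\mathbb Q}$. Since $z'(\tau)\in T_{z(\tau)}Z$, we also have $T_{z(\tau)}Z+L_1=L_{\mathbb Q}$. The implicit function theorem gives $\lambda$. **Q.E.D.**

The obstruction at flat points holds in every dimension.

**Theorem 4.2** *Let $C\subseteq\mathbb R^n$ be closed, log-semialgebraic, and representable over a semialgebraic cone. Let $\gamma(\tau)=\gamma(0)+\tau^pv+O(\tau^{p+1})$, $v\ne0$, be an analytic arc in $\partial C$. Suppose that unit inner normals $\nu(\tau)$ of $C$ at $\gamma(\tau)$ tend to $\nu$ as $\tau\downarrow0$, and that*

$$\nu^T(\gamma(\tau)-\gamma(0))=o(\tau^{2p}). \tag{14}$$

*Then $v$ lies in a rational subspace orthogonal to $\nu$.*

**Proof.** Take a lift (12), and apply Lemma 4.1 with $S=\Sigma\cap\pi^{-1}(C)$ and $L_1=L_0$. We first show that

$$\nu^T(\pi z-\gamma(0))\ge0\qquad\text{for all }z\in(z(0)+L_{\mathbb Q})\cap\Sigma. \tag{15}$$

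Fix such a point $z$, and fix $\tau$ in the dense set of the lemma. The affine function $\ell(\cdot)=\nu(\tau)^T(\pi(\cdot)-\gamma(\tau))$ is nonnegative on $S$. Put $d=z-z(\tau)$ and

$$\tilde z(\epsilon)=z(\tau)-\epsilon d+\lambda(-\epsilon d).$$

This curve lies in $S$ for small $\epsilon$ of either sign, and $\ell(\tilde z(0))=0$. Hence $\ell(\tilde z(\epsilon))=O(\epsilon^2)$.

For $\epsilon>0$, the point $(\tilde z(\epsilon)+\epsilon z)/(1+\epsilon)$ belongs to $\Sigma$ by convexity. It also belongs to $z(\tau)+L_0\subseteq L$, so its projection lies in $C$. Therefore $\ell(\tilde z(\epsilon))+\epsilon\ell(z)\ge0$, which gives $\ell(z)\ge0$. Letting $\tau\downarrow0$ through the dense set proves (15).

Write $z(\tau)=(\gamma(\tau),w(\tau))$. Let $J$ be the set of indices $j$ for which $w_j(\tau)-w_j(0)$ vanishes to order at most $p$. Let $L_J$ consist of the vectors in $L_{\mathbb Q}$ whose $w_j$-coordinates vanish for all $j\notin J$. This subspace is rational and contains $d_p$. Thus $\pi L_J$ is a rational subspace containing $v$.

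There is $\kappa>0$ such that, for $j\in J$ and small $\tau$,

$$\log\frac{e^{w_j(0)}+e^{w_j(\tau)}}2-\frac{w_j(0)+w_j(\tau)}2=\log\cosh\frac{w_j(\tau)-w_j(0)}2\ge\kappa\tau^{2p}.$$

Take $d\in L_J$ with $\|d\|_\infty\le\kappa$, and put

$$\hat z=\tfrac12(z(0)+z(\tau))+\tau^{2p}d.$$

Then $e^{\hat w_j}\le\frac12(e^{w_j(0)}+e^{w_j(\tau)})$ for every $j$. Since all $h_j$, $j\ge1$, belong to $\mathcal K$, we have $\hat z\in\Sigma$. By (14) and (15),

$$o(\tau^{2p})+\tau^{2p}\nu^T\pi d\ge0.$$

Applying this to both $d$ and $-d$ gives $\nu^T\pi d=0$. **Q.E.D.**

**Proof of Theorem 1.3, (c)$\Rightarrow$(a).** Along a branch (3), the inner normals converge to a normal $\nu$ of its tangent line. If the branch is flat, then (14) holds. The subspace given by Theorem 4.2 must be $\nu^\perp=\mathbb Rv$, so this line is rational. **Q.E.D.**

Lemma 4.1 also shows that algebraicity matters in Theorem 2.3, even for sums of real powers. Every positive signomial has the logarithmic form $G(Ax)$, where $e^G$ is a Laurent polynomial in the exponentials of its arguments and the rows of $A$ are linearly independent over $\mathbb Q$. To obtain this form, take a basis of the additive group generated by the exponents. A representation turns out to require convexity of $G$ in all directions, including those outside the range of $A$.

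**Theorem 4.3** *Let the rows of $A\in\mathbb R^{m\times n}$ be linearly independent over $\mathbb Q$. Let $G$ be log-algebraic near $0\in\mathbb R^m$, and put $g(x)=G(Ax)$.*

*(a) If $\nabla^2G(0)\succ0$, then $g$ is 2-representable on a cube centered at $0$.*

*(b) If $g$ is representable over a semialgebraic cone on such a cube, then $\nabla^2G(0)\succeq0$.*

**Proof.** Part (a) follows from Theorem 2.3.

For (b), avoid countably many hyperplanes to choose $\xi$ such that the entries of $A\xi$ are linearly independent over $\mathbb Q$. The closed set

$$C=\{(\theta A\xi,y)\mid0\le\theta\le\delta,\ y\ge G(\theta A\xi)\}$$

is representable over a semialgebraic cone. Lift its lower boundary arc to $z(\tau)=(v(\tau),y(\tau),w(\tau))$. Apply Lemma 4.1 with

$$S=\{(v,y,w)\in\Sigma\mid\|v\|_\infty<\delta',\ y=G(v)\},\qquad L_1=\{d\in L_0\mid d_v=0\},$$

where $\delta'>0$ is small. This choice of $L_1$ is admissible, since $v(\tau)$ moves on a line and $v'(\tau)\ne0$ for small $\tau>0$.

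For small $d\in L_{\mathbb Q}$, both points $z(\tau)\pm d+\lambda(\pm d)$ belong to $S$. Their midpoint belongs to $L\cap\Sigma$ and has $v$-coordinate $v(\tau)$. Consequently,

$$G(v(\tau)+d_v)+G(v(\tau)-d_v)\ge2G(v(\tau)).$$

The vectors $d_v$ with $d\in L_{\mathbb Q}$ form a rational subspace containing $A\xi$, hence all of $\mathbb R^m$. Thus $\nabla^2G(v(\tau))\succeq0$. Let $\tau\downarrow0$. **Q.E.D.**

For instance, let $1\le r\le2$ and $g(x)=\log(1+e^x-e^{rx}/10)$. One checks that $g''(0)>0$. If $r$ is rational, then $g$ is 2-representable near $0$ by Theorem 2.3. If $r$ is irrational, then $g$ has no representation there over any semialgebraic cone, because $\log(1+e^{v_1}-e^{v_2}/10)$ has a negative second derivative in $v_2$.

It remains to show that the $2\times2$ blocks in Theorem 1.3 are needed. The following restriction on ordinary geometric programs is in the spirit of the exponents $2^{-d}$ in the error bounds of Wang and Pang [15] for convex quadratic inequalities.

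**Theorem 4.4** *If a set $C$ as in Theorem 1.3 is 1-representable, then every finite contact order of $\partial C$ is a power of two.*

**Proof.** Lift a branch as in (12), and let its contact order be $q/p$ in this parametrization. For $i\ge1$, let $\rho(i)$ be the smallest number of the form $2^mp$, $m\in\mathbb Z$, that is at least $i$. Then $\rho$ is nondecreasing, $\rho(2i)=2\rho(i)$, and $\rho(p)=p$. Put

$$\zeta(\tau)=z(\tau)-z(0),\qquad\hat\zeta(\epsilon)=\sum_{i\ge1}\eta^i\epsilon^{\rho(i)}d_i,\qquad0<\epsilon\le1.$$

If a linear form satisfies $\ell(\zeta(\tau))=b\tau^a+O(\tau^{a+1})$ with $b\ne0$, then

$$\ell(\hat\zeta(\epsilon))=b\,\eta^a\epsilon^{\rho(a)}(1+O(\eta)), \tag{16}$$

uniformly in $\epsilon$. Fix $\eta>0$ small enough for the finitely many forms used below.

A constraint active at $z(0)$ has the form $\sum_{j\in I}b_j(e^{\zeta_j}-1)\le0$, where $b_j>0$ and $\zeta_j=w_j-w_j(0)$. If all these $\zeta_j$ vanish along the arc, then so do the $\hat\zeta_j$.

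Otherwise, the form $\ell(\zeta)=\sum_{j\in I}b_j\zeta_j$ satisfies $\ell(\zeta(\tau))\le-\kappa\sum_{j\in I}\zeta_j(\tau)^2$ for some $\kappa>0$. Its leading coefficient is negative, and its order $a$ is at most twice the order of each $\zeta_j$. By (16) and the properties of $\rho$,

$$\ell(\hat\zeta(\epsilon))\le-\kappa'\epsilon^{\rho(a)},\qquad\sum_{j\in I}\hat\zeta_j(\epsilon)^2=O(\epsilon^{\rho(a)}),$$

with $\kappa'>0$. Hence, for a small fixed $\theta>0$, the points $z(0)+\theta\hat\zeta(\epsilon)$ satisfy all the active constraints. They also satisfy the inactive ones, and they lie in $L$.

By (16), their projections have a coordinate of exact order $\epsilon^p$ along the tangent, on the side of the branch. Their distance from the tangent line is $O(\epsilon^{\rho(q)})$. These points belong to $C$, so this distance is at least a positive multiple of $\epsilon^q$. Thus $\rho(q)\le q$, and $q/p$ is a power of two. **Q.E.D.**

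As an example, consider

$$1\le t_1\le2,\qquad1+(t_1-1)^3\le t_2.$$

For $g(x)=\log(1+(e^x-1)^3)$ and $t=e^x$ we have

$$g''(x)=\frac{3t(t-1)\big(3t-1-(t-1)^3\big)}{\big(1+(t-1)^3\big)^2},$$

which is positive for $1<t\le2$. Apart from the vertical parts of the boundary, the only flat branch starts at $x=0$. It has slope $0$ and contact order $3$. By Theorems 1.3 and 4.4, this constraint has an exact formulation as a geometric semidefinite program with $2\times2$ blocks, but none as a geometric program.
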